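# Shared FIFO Queues over Correlated Wireless Links: EXPTIME-Completeness and a Constant-Factor Convex Inner Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study FIFO queues that are shared by several flows and served by one wireless medium. Links are ON or OFF, i.i.d. over time, and the scheduler learns a packet's flow only when the packet reaches the head of its queue. For independent links and queue-state policies, Zhou, Seferoglu and Koyuncu gave an explicit stability region. We ask how far this extends to correlated links, whose joint law is given as a list of channel states. Membership in the stability region turns out to be EXPTIME-complete, even with at most two flows per queue, and it remains EXPTIME-hard for queue-state policies. Hence no polynomial-time test exists, whether or not P = NP. Approximating the region is PSPACE-hard at inverse-polynomial accuracy and NP-hard at some constant accuracy. We also show that convex inner bounds cannot guarantee a scaling factor above $1/2$, and that a polynomial-size linear program guarantees $(1-1/e)/2>0.316$. This guarantee allows general policies and does not come with an efficient scheduler.

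## I. Introduction

Wireless interface cards often have fewer hardware queues than flows. Several flows then share a First-In, First-Out (FIFO) queue, and a head-of-line (HOL) packet whose link is OFF holds up every packet behind it.

Zhou, Seferoglu and Koyuncu [1] analyzed any number of such queues on one medium. They considered *queue-state policies*, which decide from the set of queues whose HOL packet can currently be sent. They gave an explicit stability region for these policies, observed that it is not convex, and based flow control on a convex inner bound.

Their proof multiplies the ON/OFF probabilities of different links, so it needs the links to be independent. Nearby links, however, share receivers, obstacles and interferers.

*Example 1:* Each of $N$ queues carries one flow to each of $N$ receivers. In every slot, interference leaves exactly one receiver reachable, chosen uniformly. For equal flow rates, the formula of [1] allows a total rate of $1-(1-1/N)^N$, which is $3/4$ when $N=2$. We show in Section III-C that no policy exceeds $N/(2N-1)$, which is $2/3$ when $N=2$. □

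With per-flow queues, correlation causes no difficulty: stability is a maximum-flow problem for every joint law of the links [3]. It is therefore natural to look for a corrected formula for FIFO queues. We prove that no such formula can be evaluated in polynomial time, and then study what can be recovered by approximation. For the model of Section II, our contributions are:

- Membership in the stability region is EXPTIME-complete with at most two flows per queue. It is also EXPTIME-hard for the policy class of [1].
- The problem is PSPACE-hard when all probabilities and the allowed error are inverse-polynomial. It is NP-hard for some constant error.
- A polynomial-size linear program describes a convex inner bound that contains the stability region scaled by $(1-1/e)/2$. No convex inner bound achieves a factor above $1/2$ on all networks.

Section II describes the model, and Section III states the results on the stability region. Section IV gives consequences for flow control and scheduling. Section V discusses related work, and Section VI concludes. The longer proofs are in the appendices.

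## II. System Model

*Wireless Network Setup:* There are $N$ FIFO queues, initially empty. Queue $n$ carries a set $\mathcal K_n$ of flows, each with its own link. Time is slotted, and at most one packet in the network is sent per slot.

*Flow Rates:* In each slot, queue $n$ receives one packet with probability $\lambda_n=\sum_k\lambda_{n,k}$. The packet's flow, or *label*, is $k$ with probability $\alpha_{n,k}=\lambda_{n,k}/\lambda_n$. All these choices are independent. Flows and queues of rate zero are ignored.

*Channel Model:* The channel state $C(t)$ is i.i.d. over slots and independent of the arrivals. It equals $c\in\mathcal C$ with probability $\pi_c>0$. The link of flow $(n,k)$ is ON exactly in the states of a set $\mathcal C_{n,k}\subseteq\mathcal C$. An input lists these sets and the rational numbers $\pi_c$ and $\lambda_{n,k}$.

*Queue Structure and Evolution:* Let $Q_n(t)$ be the length of queue $n$. Let $H_n(t)$ be the label of its HOL packet, or of its next arrival if it is empty. The queue is *ON* if $C(t)\in\mathcal C_{n,H_n(t)}$, and only a nonempty ON queue can be served.

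A policy may use the channel state, the queue lengths, the labels of the HOL packets, their whole history, and randomness. It does not see labels behind the head. Thus, as in [1], serving queue $n$ redraws $H_n$ from $\alpha_n$.

A policy may also use *placeholders*. When no packet is available to move to the head, it puts there a placeholder with a label drawn from $\alpha_n$. It treats the placeholder as a packet and idles when serving it. The head labels then evolve as in the *saturated* network, whose queues never empty. A *queue-state policy* uses placeholders, and its service probabilities depend only on the set of ON queues.

*Stability:* A policy stabilizes the network if
$$\limsup_{t\to\infty}\frac1t\sum_{u<t}\sum_n E[Q_n(u)]<\infty .$$
The stability region $\Lambda$ consists of the vectors $\lambda$ such that $\theta\lambda$ can be stabilized for every $\theta\in(0,1)$. Allowing only queue-state policies gives $\Lambda_{qs}\subseteq\Lambda$.

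## III. Stability Region

### A. An Exponential-Size Description

For a label vector $h$, let $h^{n\to k}$ be $h$ with its $n$th entry replaced by $k$. Let $y$ be a distribution on label vectors. Let $x(h,c,n)\ge0$ vanish unless $c\in\mathcal C_{n,h_n}$, and put $F_n(h)=\sum_c x(h,c,n)$. We call $(x,y)$ *balanced* if, for all $h$ and $c$,
$$\sum_n x(h,c,n)\le\pi_c\,y(h),\tag{1}$$
$$\sum_nF_n(h)=\sum_n\alpha_{n,h_n}\sum_kF_n(h^{n\to k}).\tag{2}$$
Its service rates are $\mu_n=\sum_hF_n(h)$. Summing (2) over all $h$ with $h_n=k$ gives
$$\sum_{h:\,h_n=k}F_n(h)=\alpha_{n,k}\,\mu_n.\tag{3}$$
The next statement is the standard state-action frequency description of a Markov decision process [18], specialized to our model.

**Theorem 1.** *$\lambda\in\Lambda$ if and only if some balanced pair has $\mu_n\ge\lambda_n$ for all $n$.*

*Proof:* Fix a policy. Average over the first $t$ slots the probabilities of $\{H=h\}$ and of $\{H=h,\ C=c,\ n\text{ is served}\}$. Every limit point is balanced, because $C(t)$ is independent of $H(t)$ and a service redraws one label. If the policy stabilizes $\theta\lambda$, some limit point has $\mu_n=\theta\lambda_n$. Letting $\theta\to1$ proves necessity, by compactness.

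Conversely, take a balanced pair with $\mu_n\ge\lambda_n$, and fix $\theta<1$. By (3), every link is ON in some state. So there is a stationary *reference policy* that serves every queue with positive probability at every $h$. Mix a small multiple of its balanced pair into ours, keeping $\mu_n>\theta\lambda_n$.

Using placeholders, serve $n$ with probability $x(h,c,n)/(\pi_cy(h))$. The head labels form an irreducible finite chain, whose stationary law is $y$ by (2). For large $m$, queue $n$ therefore receives more than $m\theta\lambda_n$ expected services in $m$ slots, from any initial labels. The $m$-slot drift of $Q_n^2$ is then at most a constant minus a positive multiple of $Q_n$, which gives stability. ∎

### B. Complexity for an Arbitrary Number of Queues

For independent links, the conditions of [1] are those of per-flow queues [2] with ON probabilities $q_n=\lambda_n/\sum_k(\lambda_{n,k}/\bar p_{n,k})$, where $\bar p_{n,k}$ is the ON probability of link $(n,k)$. They read $\sum_{n\in A}\lambda_n\le1-\prod_{n\in A}(1-q_n)$ for all sets $A$ of queues. Submodular minimization checks them in polynomial time. Our main result is that nothing comparable exists for correlated links.

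**Theorem 2.** *The following hold for networks with at most two flows per queue.*

*(a) Given a network, rates $\lambda$ and a rational $\epsilon>0$, it is EXPTIME-hard to distinguish $(1+\epsilon)\lambda\in\Lambda_{qs}$ from $\lambda\notin\Lambda$.*

*(b) This problem is PSPACE-hard when all numerators and denominators, including those of $\epsilon$, are written in unary.*

*(c) For some absolute constant $\epsilon_0>0$, it is NP-hard to distinguish $(1+\epsilon_0)\lambda\in\Lambda$ from $\lambda\notin\Lambda$.*

*Proof:* See Appendix A. ∎

The linear program of Theorem 1 can be solved in exponential time, so membership in $\Lambda$ is EXPTIME-complete. By the time hierarchy theorem, no family of regions lying between $\Lambda_{qs}$ and $\Lambda$ has a polynomial-time membership test.

The proof uses HOL labels as memory bits. The scheduler writes a bit by serving its queue until the desired label appears. A channel state acts as a clause on these bits: if the clause is false, no queue is ON and the slot is lost.

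There are two obstacles. Reading a bit destroys it, and the scheduler can rewrite the whole memory at little cost. We overcome the first by storing each bit five times. We overcome the second with an interactive proof, which makes a cheating scheduler lose slots more often than an honest one.

### C. A Convex Inner Bound on the Stability Region

We say that a set $\mathcal D$ *has factor $\rho$* if $\rho\Lambda\subseteq\mathcal D\subseteq\Lambda$. The inner bound of [1] fixes the ratios of the flow rates within each queue, so in general it has no positive factor.

Write $j=(n,k)$ for a flow. Let $\mathcal P$ be the set of $\lambda$ for which there are $d_{j,c}\ge0$, vanishing for $c\notin\mathcal C_j$, and $s_j\ge0$ such that
$$\sum_cd_{j,c}=\lambda_j,\qquad \sum_jd_{j,c}\le\pi_c,\qquad d_{j,c}\le\pi_cs_j,\qquad \sum_{k}s_{n,k}\le1.\tag{4}$$
The first two constraints describe per-flow queues. In the last two, $s_j$ is the fraction of time that flow $j$ occupies the head of its queue.

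**Theorem 3.** *Let $\kappa=(1-1/e)/2$. Every network satisfies $\kappa\mathcal P\subseteq\Lambda\subseteq\mathcal P$. In particular, the polytope $\kappa\mathcal P$ has factor $\kappa$.*

*Proof:* See Appendix B. ∎

*Example 1 - continued:* We show that no convex set has a factor above $N/(2N-1)$ in this network. Take equal flow rates, and let $m_k(h)$ be the number of queues with label $k$. Serving one of them destroys $m_k(h)-1$ pairs of equal labels and creates $(N-1)/N$ such pairs in expectation. By (2), the mean change is zero. Indexing channel states by the reachable receiver and using (1), we get
$$\frac{2N-1}{N}\sum_n\mu_n=\sum_{h,k,n}x(h,k,n)\,m_k(h)\le\sum_{h,k}\frac{y(h)\,m_k(h)}N=1 .$$
On the other hand, $\Lambda$ contains each vector in which the queues send at rate $1/N$ to distinct receivers. The average of these vectors has equal flow rates and total rate $1$. A convex set with factor $\rho$ contains $\rho$ times this average, so $\rho\le N/(2N-1)$. This bound tends to $1/2$. □

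## IV. Flow Control and Scheduling

*Flow Control:* Maximizing a concave utility $U$ over $\kappa\mathcal P$ is a convex program of polynomial size. By Theorem 3, its solution lies in $\Lambda$ and has utility at least $U(\kappa\lambda)$ for every $\lambda\in\Lambda$. If $U\ge0$, this is at least $\kappa$ times the optimum over $\Lambda$. A supporting policy comes from Theorem 1; we do not claim that it can be computed efficiently.

*Scheduling:* Max-weight scheduling and the algorithm $qFC$ of [1] need little computation and memory. Theorem 2 limits all such schedulers, even if they are allowed exponentially long queues.

**Corollary 1.** *Let $B$ be the length of an input consisting of a network, $\lambda$ and $\epsilon$. Suppose a randomized scheduler uses time and memory polynomial in $B+\log t$ in slot $t$. Suppose also that it keeps $\sum_nE[Q_n(t)]\le2^{\mathrm{poly}(B)}$ for all $t$ whenever $(1+\epsilon)\lambda\in\Lambda_{qs}$. Then PSPACE = EXPTIME.*

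*Proof:* Run the scheduler on the instances of Theorem 2(a). On the negative instances, (7) in Appendix A shows that the expected backlog is at least $\epsilon t$ at all multiples $t$ of a number $L\le2^{\mathrm{poly}(B)}$. The backlog at one time $t\le2^{\mathrm{poly}(B)}$ therefore separates the two cases. Up to that time, the network and the scheduler form a Markov chain whose states have polynomially many bits. Recursive squaring of its transition matrix evaluates the expected backlog to within $1$ in polynomial space. ∎

## V. Related Work

The closest work is [1]. HOL blocking was analyzed earlier for input-queued switches by Karol, Hluchyj and Morgan [5]. The number $N/(2N-1)$ in Example 1 is the classical utilization of a symmetric closed network with $N$ customers and $N$ stations [6].

For per-flow queues, the ON/OFF stability region is due to Tassiulas and Ephremides [2], and general channel laws are treated in [4]. Soprano-Loto, Ayesta and Verloop [3] give strongly polynomial membership tests for arbitrarily correlated channels, given as a list of states. Theorem 2 shows that letting two flows share a queue moves this problem from P to EXPTIME-complete.

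Papadimitriou and Tsitsiklis [7] proved that optimal control of closed multiclass queueing networks is EXPTIME-complete, and that restless bandits are PSPACE-hard. Their networks have many servers and routing between them. Other hardness results for wireless scheduling, such as [8], rely on complicated interference constraints. Our network is open and single-hop, and it sends one packet per slot.

Our proofs use several known ideas. The game in Lemma 1 is a variant of the low-degree extension protocols of Shamir [9] and of Goldwasser, Kalai and Rothblum [10]. Computing by single-bit changes that preserve constraints comes from reconfiguration problems [11], [12]. Appendix B adapts the balance functions of insensitive bandwidth sharing [13], [14], and it uses the continuous FKG inequality [15].

## VI. Conclusion

For shared FIFO queues with correlated links, exact stability is EXPTIME-complete, while a small linear program determines the region up to a constant factor. The best factor that convex inner bounds can guarantee lies between $(1-1/e)/2$ and $1/2$; we have not determined it. We also leave open the complexity of general policies over independent links, and of policies that see labels behind the head.

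## Appendix A: Proof of Theorem 2

### 1) From computations to games

A *game* is a Boolean circuit $\Gamma(v,r,v')$, where $v,v'\in\{0,1\}^m$ are positions and $r\in\{1,2\}$ is a challenge. The move from $v$ to $v'$ under $r$ is *legal* if $\Gamma(v,r,v')=1$.

The game is *safe* if there is a nonempty set $\mathcal W$ of positions such that every $v\in\mathcal W$ has a legal move into $\mathcal W$ under each challenge.

A *play* is a random sequence $v_0,r_1,v_1,r_2,\dots$ in which each $r_i$ is uniform given the earlier terms. The game is *$T$-fatal* if, in every play, the first $T$ moves are all legal with probability at most $1/2$. The position $v_0$ is arbitrary.

**Lemma 1.** *For every language in EXPTIME, a polynomial-time algorithm maps each word to a game and an integer $T$. The game is safe if the word is in the language and $T$-fatal otherwise. For languages in PSPACE, $T$ can be taken polynomial.*

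*Proof:* The tableau construction [16, Ch. 20] turns the word into a NAND circuit with $G=2^s$ gates, where $s$ is polynomial. Gate $g\in\{0,\dots,G-1\}$ reads gates $\ell_1(g)$ and $\ell_2(g)$, which are computable in polynomial time. By convention, a reference to a gate numbered $g$ or higher reads $0$. Let $X(g)$ be the value of gate $g$. The word is in the language exactly when $X(G-1)=1$.

Let $\mathbb F$ be the field with $2^b$ elements, where $b=\lceil\log_2(4sG)\rceil$, and fix distinct $\zeta_0,\zeta_1,\zeta_2\in\mathbb F$. Identify gates with points of $\{0,1\}^s\subseteq\mathbb F^s$. Let $\chi_g$ be the multilinear polynomial that is $1$ at $g$ and $0$ at the other gates. Put
$$P_g=\sum_{g'<g}X(g')\chi_{g'} .$$
For $a\in\mathbb F^s$, let $\gamma_{g,a}$ be the curve of degree at most two that takes the values $a,\ell_1(g),\ell_2(g)$ at $\zeta_0,\zeta_1,\zeta_2$. Then $q_{g,a}=P_g\circ\gamma_{g,a}$ has degree at most $2s$, and
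$$X(g)=1-q_{g,a}(\zeta_1)q_{g,a}(\zeta_2),\qquad P_{g+1}(a)=q_{g,a}(\zeta_0)+\chi_g(a)X(g).\tag{5}$$

A *claim* is a triple $(g,a,q)$, where $q$ is a polynomial of degree at most $2s$. It is *true* if $q=q_{g,a}$. A position holds a claim and a list of fewer than $b$ challenges. Strings that encode no position occur in no legal move.

Each move appends its challenge to the list. When the list reaches length $b$, it is read as an element $\rho\in\mathbb F$ and cleared. This ends a *round*, and the claim is replaced by any $(g',a',q')$ that obeys the following rules:

- If $g>0$, then $g'=g-1$, $a'=\gamma_{g,a}(\rho)$, and
$$q(\rho)=q'(\zeta_0)+\chi_{g'}(a')\bigl(1-q'(\zeta_1)q'(\zeta_2)\bigr).$$
- If $g=0$, then $q=0$, $g'=G-1$, and $q'(\zeta_1)q'(\zeta_2)=0$. We call this a restart.

If $X(G-1)=1$, then by (5) the positions with true claims form a set $\mathcal W$ as required.

Suppose $X(G-1)=0$. Legal play restarts within $G$ rounds, and the new claim is false by (5). A false claim with $g>0$ can be followed by a true one only if $q(\rho)=q_{g,a}(\rho)$. This has probability at most $2s/2^b$. A false claim with $g=0$ cannot finish its round. So $T=2bG$ moves are all legal with probability at most $2sG/2^b\le1/2$.

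For PSPACE we use Shamir's theorem [9]: the language has a public-coin interactive proof of polynomial length, with a polynomial-time verifier, perfect completeness and soundness error at most $1/2$. Pad it to $R$ steps, each consisting of one coin and one reply bit. Positions are partial transcripts, and a move appends one step. A complete transcript has a move only if it is accepting, and that move leads to the empty transcript. For a word in the language, the prefixes of honest transcripts form $\mathcal W$. Otherwise the game is $(2R+2)$-fatal. ∎

### 2) From games to formulas

We build a formula $\Psi$ with two *coin variables* $z=(z_1,z_2)$. For $u\in\{0,1\}^2$, let $u^r$ be $u$ with bit $r$ flipped, and let $\bar u$ be $u$ with both bits flipped. For each $u$ there are the following *memory variables*:

- two flags $e_u$ and $w_u$;
- an $m$-bit register $V_u$ and its twin $V'_u$;
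- variables $Y_u$ for the gates of two copies of $\Gamma$.

The formula is the conjunction of four conditions.

1. At least one of the eight flags is $1$.
2. If $w_u=1$, then $z=u$.
3. If $e_u=1$, then $z\ne\bar u$, and $Y_u$ holds correct gate values showing that $\Gamma(V_u,r,V_{u^r})=1$ for $r=1,2$.
4. If $z=u$, then $V_u=V'_u$.

This is a polynomial-size CNF with at most eight variables per clause. The register $V_z$ holds the current position, and its two neighbors hold the answers to the next challenge.

For a safe game, call a satisfying assignment *ready* if $e_z$ is the only flag equal to $1$, every register equals its twin, and $V_z,V_{z^1},V_{z^2}\in\mathcal W$. Ready assignments exist for every $z$.

**Lemma 2.**

*(i) Two satisfying assignments that have the same $z$ and differ in one variable have the same $V_z$.*

*(ii) If a satisfying assignment has $e_z=0$, then at least one of the two coin flips falsifies $\Psi$.*

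*(iii) Flip one coin in a ready assignment. The result satisfies $\Psi$. A ready assignment can then be reached through satisfying assignments, changing one memory variable at a time and each at most twice.*

*Proof:* (i) Both assignments have $V_z=V'_z$, so changing $V_z$ would require two changes.

(ii) If some $w_u=1$, either flip violates condition 2. Otherwise $e_u=1$ for some $u\ne z$. Since also $z\ne\bar u$, one flip takes $z$ to $\bar u$ and violates condition 3.

(iii) Let $z$ move from $u$ to $u'$. All four conditions still hold. Set $w_{u'}=1$ and then $e_u=0$. The two registers adjacent to $u'$, their twins and $Y_{u'}$ are now unconstrained. Write into them legal answers in $\mathcal W$ to the position $V_{u'}$, and the corresponding gate values. Finally set $e_{u'}=1$ and then $w_{u'}=0$. ∎

### 3) The network

Each coin variable gets one *coin queue*, and each memory variable gets five *memory queues*. Each of these queues carries two flows of equal rate, labeled $0$ and $1$. A coin variable equals the HOL label of its queue. A memory variable equals the majority of its five labels. There are also two single-flow queues, the *filler* and the *beacon*. Let $N$ be the total number of queues.

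A clause of $\Psi$ depends on at most 40 labels. So $\Psi$ is equivalent to a CNF in the labels with polynomially many clauses, say $M$. Put
$$\eta=\frac1{10^7\,TMN^2},\qquad \epsilon=4000N^2\eta^4 .$$
The channel states are as follows.

| State | Probability | Links that are ON |
|---|---|---|
| Write state $i\in\{0,1\}$ | $(1-2\eta-\eta^2)/2$ each | Flow $i$ of every two-flow queue; the filler; the beacon if $i=1$ |
| Toss state $r\in\{1,2\}$ | $\eta$ each | Both flows of coin queue $r$ |
| One state per clause | $\eta^2/M$ each | Flow $(n,i)$ for each literal "$h_n=i$" of the clause |

Toss states and clause states are called *rare*. In a clause state, some queue is ON exactly when the labels satisfy that clause.

Let $\lambda_n^*=1/(4N)$ for the memory queues and the beacon, and $\lambda_n^*=\eta+\eta^2$ for the coin queues. Give the filler the rate that makes $\sum_n\lambda_n^*=1$; this rate exceeds $1/2$. The reduction outputs $\lambda=(1-2\epsilon)\lambda^*$.

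### 4) Safe games give stable networks

We cannot predict exactly how often the computation serves each queue. The next lemma lets us meet the prescribed rates anyway.

**Lemma 3.** *Let $\mathcal J$ be a set of at most $J$ queues. For each $j\in\mathcal J\cup\{0\}$, take a balanced pair with service rates $\mu^j$. Suppose that for each $n\in\mathcal J$ there is $m_n$ such that*
$$m_n\le\mu_n^j\le\lambda_n^*\quad(j\ne n),\qquad \mu_n^n\ge m_n+J(\lambda_n^*-m_n).$$
*Then some convex combination of the pairs has $\mu_n=\lambda_n^*$ for all $n\in\mathcal J$.*

*Proof:* Give pair $j\in\mathcal J$ the weight $\theta_j\in[0,1/J]$, and give pair $0$ the remaining weight. Then $\mu_n\le\lambda_n^*$ when $\theta_n=0$, and $\mu_n\ge\lambda_n^*$ when $\theta_n=1/J$. Map each $\theta_n$ to $\theta_n+\lambda_n^*-\mu_n$, truncated to $[0,1/J]$. By Brouwer's theorem this map has a fixed point, and there $\mu_n=\lambda_n^*$. ∎

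Assume that the game is safe. Let $\mathcal J$ contain all queues except the filler. For $j\in\mathcal J\cup\{0\}$, we define a policy $\Pi_j$ for the saturated network. In a rare state it serves the lowest-numbered ON queue. In a write state it serves the filler, unless a rule below says otherwise.

A *task* serves one memory queue in write states, whenever that queue is ON, until it shows a prescribed label. To set a variable, the policy performs one task for each of that variable's queues other than $j$. The policy has three modes.

- *Rest.* The assignment is ready, and all memory queues other than $j$ agree with their variables. If $j$ is ON in a write state, it is served with probability $\eta$ if it is a coin queue, and with probability $1$ otherwise. A rare state, or a service of a coin queue, starts an update.
- *Update.* If the triggering slot changed a memory queue other than $j$, one task restores it. If it flipped a coin, the policy follows Lemma 2(iii). Then it returns to rest. A rare state during the update aborts it and starts a reset.
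- *Reset.* The policy sets all memory variables to a fixed ready assignment for the current $z$ and returns to rest. A rare state aborts the reset and starts a new one.

The policy begins with a reset.

The formula $\Psi$ holds at rest and throughout every update. Indeed, at most two of a variable's five queues are wrong, unless that variable is being changed. While it is being changed, both of its values satisfy $\Psi$ by Lemma 2(iii). Thus a slot can be idle only if a clause state occurs during a reset.

An update or reset has at most $2N$ tasks. Each of its slots finishes a task or aborts it with probability at least $1/4$. Its expected length is therefore at most $8N$, and it is aborted with probability at most $24N\eta\le1/2$. Updates start at rate at most $4\eta$, so resets start at rate at most $192N\eta^2$. It follows that the long-run fraction of slots outside rest is at most $64N\eta$, and that
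$$\text{idle fraction}\le 192N\eta^2\cdot8N\cdot\eta^2=1536N^2\eta^4.\tag{6}$$

Let $\mu^j$ be the service rates of a limiting balanced pair of $\Pi_j$. Queue $j$ is ON in exactly one of the two write states. We obtain the following bounds.

- If $n$ is a memory queue or the beacon, then $\mu_n^j\le64N\eta+\eta^2\le1/(4N)$ for $j\ne n$, and $\mu_n^n\ge1/4$.
- If $n$ is a coin queue, then $\eta\le\mu_n^j\le\eta+\eta^2$ for $j\ne n$, and $\mu_n^n\ge\eta+\eta/4$.

Apply Lemma 3 with $J=N$, taking $m_n=\eta$ for the coin queues and $m_n=0$ otherwise. The resulting pair has $\mu_n=\lambda_n^*$ on $\mathcal J$. By (6), the filler falls short of its rate by less than $\epsilon/2$. So $\mu_n\ge(1-\epsilon)\lambda_n^*\ge(1+\epsilon)\lambda_n$ for every queue.

It remains to obtain a queue-state policy. In the proof of Theorem 1, choose the reference policy that serves a uniformly random ON queue in write states and the lowest-numbered ON queue in rare states. The stabilizing policy then also uses the latter rule in rare states.

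The filler is ON exactly in write states. In those states the beacon reveals $i$, and a two-flow queue is ON exactly when its label is $i$. So in write states the set of ON queues determines $(h,c)$. The stabilizing policy is therefore a queue-state policy, and $(1+\epsilon)\lambda\in\Lambda_{qs}$.

### 5) Fatal games give unstable networks

Assume that the game is $T$-fatal. Fix any policy and arrival rates $\theta\lambda^*$ with $0<\theta\le1$. Call slot $t$ *irregular* if at least one of the following holds:

- (I1) $H(t)$ falsifies $\Psi$.
- (I2) A toss state occurs and its coin queue is not served.
- (I3) A coin queue is served outside its own toss state.

**Lemma 4.** *Every window of $L=16T/\eta$ slots contains an irregular slot with probability at least $1/8$.*

*Proof:* Attach to each slot an independent fair bit, revealed after the scheduling decision. If a two-flow queue is served, its label changes exactly when this bit is $1$. This generates the labels with the correct law.

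Call a slot a *toss with value $r$* if toss state $r$ occurs and the bit is $1$. Tosses occur independently with probability $\eta$ per slot. The value of a toss is uniform given its time and everything before that slot.

Let $t_0$ be the start of the window. Let $t_1<\dots<t_T$ be the first $T$ tosses from $t_0$ on, with values $r_1,\dots,r_T$. Let $\mathcal E$ be the event that slots $t_0,\dots,t_T+1$ are all regular. On $\mathcal E$, successive assignments satisfy $\Psi$ and differ in at most one variable. Moreover, $z$ changes exactly at the tosses, with toss $i$ flipping coin $r_i$.

Let $\mathcal B$ be the event that $e_z=0$ at the start of some slot $t_i$. Consider the first such $i$. Either $\Psi$ is already false, or by Lemma 2(ii) at least one value of $r_i$ rules out $\mathcal E$. Hence $P(\mathcal E\cap\mathcal B)\le P(\mathcal B)/2$.

Next let $v_0$ be the content of $V_z$ at the start of slot $t_1$. For $i\ge1$, let $v_i$ be the content of $V_{z^{r_i}}$ at the start of slot $t_i$. Then $v_0,r_1,v_1,\dots$ is a play. On $\mathcal E$, Lemma 2(i) shows that $V_z=v_{i-1}$ at the start of slot $t_i$. On $\mathcal E\setminus\mathcal B$, condition 3 then makes all $T$ moves legal. So $P(\mathcal E\setminus\mathcal B)\le1/2$, and
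$$P(\mathcal E)\le\tfrac12P(\mathcal B)+\min\{\tfrac12,\,1-P(\mathcal B)\}\le\tfrac34 .$$
Finally, $t_T-t_0+2$ has mean $T/\eta+1\le L/8$. By Markov's inequality, it exceeds $L$ with probability at most $1/8$. ∎

Let $t$ be a multiple of $L$, and let $I$ be the expected number of idle slots among the first $t$. We bound the expected number of irregular slots of each kind.

- A slot satisfying (I1) is idle with conditional probability at least $\eta^2/M$. This gives the bound $MI/\eta^2$.
- A slot satisfying (I2) is idle. This gives the bound $I$.
- The coin queues receive at most $2(\eta+\eta^2)t$ packets in expectation, and they send at least $2\eta t-I$ in their own toss states. This gives the bound $2\eta^2t+I$ for (I3).

If $I<3\epsilon t$, these bounds add up to at most $2\cdot10^4MN^2\eta^2t=\eta t/(500T)$. But Lemma 4 gives at least $t/(8L)=\eta t/(128T)$ irregular slots in expectation. So $I\ge3\epsilon t$, and
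$$\sum_nE[Q_n(t)]=\theta t-(t-I)\ge(\theta-1+3\epsilon)\,t.\tag{7}$$
Thus $\theta\lambda^*$ cannot be stabilized for any $\theta\in(1-3\epsilon,1]$, and $\lambda\notin\Lambda$.

Together with Lemma 1, this proves (a). When $T$ is polynomial, so are all numerators and denominators in the instance, which proves (b).

### 6) Constant accuracy

Feige [17] proved the following for some $\beta>0$. Consider CNF formulas with three distinct variables per clause and every variable in exactly five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\beta$ of the clauses.

Take such a formula with $J$ variables and $M=5J/3$ clauses. We may assume $M\ge160/\beta$. Give each variable one queue with two equal flows and total rate $\lambda_n^*=0.7/J$. Add a filler of rate $0.3$. Each clause state has probability $1/(10M)$, and with probability $0.9$ all links are ON.

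In the negative case, every slot is idle with probability at least $\beta/10$. So $\lambda=(1-\beta/20)\lambda^*$ is not in $\Lambda$.

In the positive case, fix a satisfying assignment. Policy $\Pi_j$ serves the lowest-numbered ON queue in clause states. In the all-ON state it *repairs*, that is, it serves a queue other than $j$ whose label disagrees with the assignment. If there is none, it serves $j$, or the filler when $j=0$.

A service in a clause state spoils a correct label with probability $1/2$, and a repair succeeds with probability $1/2$. So each queue's repair rate is at most its service rate in clause states. The latter is at most $0.3/J$ per queue and $0.1$ in total. Hence variable queues have $\mu_n^j\le0.6/J$ for $j\ne n$, and $\mu_n^n\ge0.8$.

The number of wrong labels outside $j$ rises with probability at most $1/20$ per slot. When positive, it falls with probability at least $9/20$. Its long-run mean is therefore below $1$. Including $j$, at most ten clauses are false on average, so the idle fraction is at most $1/M$.

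Lemma 3, with $m_n=0$, now gives $(1-4/M)\lambda^*\in\Lambda$. Hence $(1+\beta/40)\lambda\in\Lambda$, which proves (c). ∎

## Appendix B: Proof of Theorem 3

### 1) The outer bound

For $\lambda\in\Lambda$, take a balanced pair from Theorem 1. For $j=(n,k)$, put
$$s_j=\sum_{h:\,h_n=k}y(h),\qquad d_{j,c}=\frac{\lambda_n}{\mu_n}\sum_{h:\,h_n=k}x(h,c,n).$$
Then (1) and (3) give (4), so $\Lambda\subseteq\mathcal P$.

### 2) An auxiliary distribution

Now fix $\lambda,d,s$ satisfying (4). For $\xi\in[0,\infty)^{\mathcal C}$ and nonempty $A\subseteq\mathcal C$, let $T_A(\xi)=\min_{c\in A}\xi_c$.

We use two families of parameters. For each flow $j$, $\omega_j$ is a distribution on the nonempty subsets of $\mathcal C_j$. For each nonempty $A$, $f_A$ is a distribution on $A$, extended by zero to $\mathcal C$. Define
$$W_j(\xi)=\frac{\lambda_j}2\sum_A\omega_j(A)T_A(\xi),\qquad b_c=\frac{\pi_c}2+\sum_j\frac{\lambda_j}2\sum_A\omega_j(A)f_A(c),$$
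and let $\nu$ be the probability density
$$\nu(\xi)=Z^{-1}\exp\Bigl(-b\cdot\xi+\sum_jW_j(\xi)\Bigr).$$
Since $T_A\le f_A\cdot\xi$, the exponent is at most $-\pi\cdot\xi/2$. So $Z$ is finite, and the probabilities and expectations below depend continuously on the parameters.

For a candidate distribution $\omega'$ for flow $j$, let $\Delta_j(\omega')$ be the largest of the numbers
$$\lambda_j\sum_A\omega'(A)f_A(c)-d_{j,c}\quad(c\in\mathcal C_j),\qquad \lambda_j\sum_A\omega'(A)E_\nu[T_A]-2s_j .$$
It is convex in $\omega'$ and jointly continuous. Kakutani's fixed-point theorem therefore gives parameters such that

- $f_A(c)=P_\nu(\xi_c=T_A)$ for all $A$ and $c\in A$;
- $\omega_j$ minimizes $\Delta_j$ for every $j$.

Fix these parameters.

**Lemma 5.** *For $c\in A$, we have $f_A(c)\ge\frac{\pi_c}2E_\nu[T_A]$.*

*Proof:* The marginal density of $\xi_c$ at zero is
$$-\int\partial_c\nu\,d\xi=b_c-\sum_jE_\nu[\partial_cW_j]=\frac{\pi_c}2 .$$
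Adding $t$ to all coordinates multiplies $\nu$ by a constant. So, given that all coordinates are at least $t$, the density of $\xi_c$ at $t$ is also $\pi_c/2$.

We use the FKG inequality in the following form [15]. If a density $\phi$ on a product of intervals satisfies $\phi(\xi\vee\xi')\phi(\xi\wedge\xi')\ge\phi(\xi)\phi(\xi')$, then increasing events are nonnegatively correlated. Each $T_{A'}$ is supermodular, so this applies to $\nu$ conditioned on $T_A\ge t$. For $\delta>0$ it gives
$$P_\nu(\xi_c\le t+\delta\mid T_A\ge t)\ \ge\ P_\nu(\xi_c\le t+\delta\mid T_{\mathcal C}\ge t).$$
Divide by $\delta$ and let $\delta\to0$. The density of $\xi_c$ at $t$, given $T_A\ge t$, is then at least $\pi_c/2$. Multiplying this density by $P_\nu(T_A\ge t)$ and integrating over $t$ gives $P_\nu(\xi_c=T_A)=f_A(c)$. Since $\int_0^\infty P_\nu(T_A\ge t)\,dt=E_\nu[T_A]$, the lemma follows. ∎

**Lemma 6.** *$b_c\le\pi_c$ for all $c$, and $E_\nu[W_j]\le s_j$ for all $j$.*

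*Proof:* By (4), both statements follow once $\min\Delta_j\le0$ for every $j$. Fix $j$, weights $p_c\ge0$ for $c\in\mathcal C_j$, and $\gamma>0$. By the minimax theorem and continuity at $\gamma=0$, it suffices to find a nonempty $A\subseteq\mathcal C_j$ with
$$\lambda_j\bigl(f_A\cdot p+\gamma E_\nu[T_A]\bigr)\le\sum_cd_{j,c}p_c+2\gamma s_j .$$
Choose $v$ with $\sum_{c\in\mathcal C_j}\pi_c(v-p_c)^+=2\gamma$, and let $A=\{c\in\mathcal C_j:p_c<v\}$. Lemma 5 gives
$$v-f_A\cdot p=\sum_{c\in A}f_A(c)(v-p_c)\ge\gamma E_\nu[T_A].$$
So the left side of the desired inequality is at most $\lambda_jv$. By (4),
$$\lambda_jv\le\sum_cd_{j,c}p_c+\sum_cd_{j,c}(v-p_c)^+\le\sum_cd_{j,c}p_c+2\gamma s_j .\qquad∎$$

### 3) A balanced pair

Let $W_n=\sum_kW_{n,k}$. Lemma 6 gives $E_\nu[W_n]\le1$. Let $g(w)=(e^w-1)/w$, with $g(0)=1$; this function is increasing. Put
$$\psi_{n,k}=\alpha_{n,k}+W_{n,k}\,g(W_n),$$
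so that $\sum_k\psi_{n,k}=e^{W_n}$. Define
$$y(h)=\frac1Z\int e^{-b\cdot\xi}\prod_n\psi_{n,h_n}\,d\xi,$$
$$x(h,c,n)=\frac1Z\int e^{-b\cdot\xi}\,(\partial_cW_{n,h_n})\,g(W_n)\prod_{m\ne n}\psi_{m,h_m}\,d\xi .$$
Then $y$ is a probability distribution. Also $x\ge0$, and $x(h,c,n)=0$ unless $c\in\mathcal C_{n,h_n}$.

To check (1), note that $\partial_c\psi_{n,k}\ge(\partial_cW_{n,k})\,g(W_n)$. Integration by parts and Lemma 6 give
$$\sum_nx(h,c,n)\le\frac1Z\int e^{-b\cdot\xi}\,\partial_c\prod_n\psi_{n,h_n}\,d\xi\le b_c\,y(h)\le\pi_c\,y(h).$$
Here the boundary term at zero is nonpositive. The one at infinity vanishes because $e^{-b\cdot\xi}\prod_n\psi_{n,h_n}\le e^{-\pi\cdot\xi/2}$.

To check (2), note that $\sum_c\partial_cW_{n,k}=\lambda_{n,k}/2$ almost everywhere. So $F_n(h)$ equals $\alpha_{n,h_n}$ times a quantity that does not depend on $h_n$. Equation (2) therefore holds term by term.

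Finally, summing $F_n(h)$ over $h$ gives
$$\mu_n=\frac{\lambda_n}2\,E_\nu\!\left[\frac{1-e^{-W_n}}{W_n}\right].$$
The function $(1-e^{-w})/w=\int_0^1e^{-uw}\,du$ is convex and decreasing. Since $E_\nu[W_n]\le1$, Jensen's inequality yields $\mu_n\ge\kappa\lambda_n$. By Theorem 1, $\kappa\lambda\in\Lambda$. ∎
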